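# Open-Shop Energy Minimization in Nearly Linear Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study speed scaling in a preemptive open shop with $N$ operations, a common deadline and power functions $s^{\alpha_i}$, where $1<\alpha_i\le\alpha$. We give a primal-dual algorithm that finds speeds with energy within a factor $1+\varepsilon$ of the optimum by solving $O(\log^6(2\alpha N/\varepsilon))$ diagonally dominant linear systems. With a randomized parallel solver and unit-cost real arithmetic, the work is nearly linear in $N$ and the depth is polylogarithmic in $\alpha N/\varepsilon$. The bound is global, holds for all numbers of jobs and machines, and does not depend on the sizes of the operations. The method is to linearize the problem at all price scales simultaneously.

For fixed $\alpha\ge1$ and polynomially bounded data, the algorithm also computes every individual $\alpha$-fair rate, with bounds of the same form, in networks where each flow uses two resources. We show that approximating individual speeds is hard for comparator circuits if either restriction is dropped. The same hardness holds for max-min fair rates in a switch.

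## I. INTRODUCTION

A processor that runs slowly spends less energy on the same work. Since Yao, Demers and Shenker [23], this trade-off has been studied by charging the power $s^\alpha$ for the speed $s$. In an open shop the choices of speed are coupled, because each operation competes for time both with the rest of its job and with the other operations on its machine.

Bampis, Chau, Letsios, Lucarelli and Milis [2] minimize the energy of a preemptive open shop by alternately adjusting prices of machines and jobs. They prove convergence but give no running time. Lennerstad [17] linearizes their algorithm at the optimum and obtains the bound $O(mn\log\frac1\varepsilon)$ for $m$ machines and $n\ne m$ jobs. That bound applies in a small neighbourhood of the solution, and its constant depends on the instance.

We ask whether linearization can give a bound of this kind globally and uniformly. We show that it can, up to logarithmic factors, with a different price update. The resulting computation is also almost entirely parallel.

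**Related work.** Bampis, Letsios and Lucarelli [3] solve the problem in polynomial time as a convex cost flow. Such flows can now be computed in almost linear time [4], and a recent preprint reaches nearly linear time for linear costs [24]. These are sequential bounds. The interior point method of [16] is parallel, but its number of iterations grows as the square root of the number of vertices.

The problem is also a case of $\alpha$-fair allocation [20]. The parallel algorithms of [9], [10], [18] handle general packing constraints in a number of rounds polynomial in $1/\varepsilon$. For fixed $\alpha>1$, the bound in [10] is $1/\varepsilon$ times logarithmic factors. We know of no earlier algorithm for the open-shop problem whose depth is polylogarithmic in both its size and $1/\varepsilon$, even with polynomial work.

Our algorithm builds on several ideas. Newton steps restricted to a box were used for matrix scaling in [1], [7]. Decomposing a potential into level sets is a standard tool of discrete convex analysis [13], and raising weights on violated constraints is familiar from electrical flow algorithms [6]. Minimization of a Laplacian quadratic over the nonnegative orthant was solved in nearly linear sequential time by Chen, Peng and Wang [5], and with $\widetilde O(\nu^{1/3})$ linear systems in dimension $\nu$ by Vladu [22]. Liu, Sidford and Tu [15] give a near-optimal parallel algorithm for the related problem of M-matrix scaling. We prove the two quadratic subroutines that we need, but our subject is the nonlinear problem.

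**Problem formulation.** There are $m$ machines and $n$ jobs. Job $j$ has an operation of work $w_{ij}\ge0$ on machine $i$, and $N\le mn$ of these works are positive. A machine runs one operation at a time, a job is run by one machine at a time, and preemption is allowed. Machine $i$ consumes the power $s^{\alpha_i}$ at speed $s$. All operations must finish by time $d$, and the total energy is to be minimized.

By convexity each operation runs at constant speed. By the theorem of Gonzalez and Sahni [11], given speeds admit a schedule exactly when no machine and no job needs more than $d$ units of time. As in [17], the task is to find the speeds. Our bounds do not include writing out a timetable.

**Contribution of this paper.** We minimize the energy to high accuracy in nearly linear work and polylogarithmic depth, for arbitrary works and including $m=n$ (Theorem 1). We also approximate every individual speed or fair rate, at a cost polynomial in $\alpha$ and in the logarithm of the range of the data (Theorem 2). Polylogarithmic depth is impossible for unrestricted values of either parameter, unless comparator circuits can be evaluated in polylogarithmic depth (Theorem 3).

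## II. THE CONVEX PROBLEM AND THE PRIMAL-DUAL ALGORITHM

### A. The convex problem

Let $G=(V,E)$ be a multigraph with $N$ edges and without loops or isolated vertices, so that $|V|\le2N$. For $t\in\mathbb R^E$, the *load* of a vertex $v$ is $\ell_v(t)=\sum_{e\ni v}t_e$. We consider

$$
\min\ C(t)=\sum_e C_e(t_e)\qquad\text{subject to}\quad t>0,\quad \ell_v(t)\le d_v\ \ (v\in V), \tag{1}
$$

where $d_v>0$ and

$$
-C_e'(t)=(c_e/t)^{\alpha_e},\qquad c_e>0,\quad \alpha_e\ge1 .
$$

Each $C_e$ is strictly convex and tends to infinity at $0$. Hence (1) has a unique solution $t^*$.

For an open shop, the vertices are the machines and jobs, the edges are the operations, and all $d_v=d$. An operation $e=ij$ with processing time $t_e$ has speed $w_e/t_e$ and energy $C_e(t_e)=w_e^{\alpha_i}t_e^{1-\alpha_i}$.

The *$\alpha$-fair problem* is the case $\alpha_e=\alpha$, $c_e=w_e$. Here the edges are flows, $t_e$ is a rate, and one maximizes $\sum_e w_e^\alpha t_e^{1-\alpha}/(1-\alpha)$, or $\sum_e w_e\ln t_e$ if $\alpha=1$. A bipartite graph models a switch with input and output ports. For an open shop with a common exponent $\alpha>1$, the energy problem and the $\alpha$-fair problem have the same solution.

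### B. The complementary problem

Give each vertex a price $y_v\ge0$, and write $u_e=y_i+y_j$ for $e=ij$. We only consider prices with all $u_e>0$. The stationarity conditions determine the times

$$
t_e(y)=T_e(u_e),\qquad T_e(u)=c_eu^{-1/\alpha_e}.
$$

We call $y$ an *equilibrium* if $\ell_v(t(y))\le d_v$ for all $v$, with equality whenever $y_v>0$. By the Karush-Kuhn-Tucker theorem an equilibrium exists, and every equilibrium satisfies $t(y)=t^*$.

The *double cover* of $G$ has vertices $v',v''$ for each $v$, and edges $i'j''$, $j'i''$ for each edge $ij$, with all data copied. It is bipartite. A copied equilibrium is an equilibrium, so the solution on the cover consists of two copies of $t^*$. It therefore suffices to treat bipartite graphs, whose two sides we call machines and jobs. Put $\sigma_v=1$ for machines and $\sigma_v=-1$ for jobs.

Choose $f_e$ with $f_e'=-T_e$, and define the convex function

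$$
F(y)=\sum_v d_vy_v+\sum_e f_e(u_e).
$$

Then $\partial_vF(y)=d_v-\ell_v(t(y))$. Since $f_e''(u)=T_e(u)/(\alpha_eu)$ and $\alpha_e\ge1$, we have

$$
\tfrac14 f_e''(u)\le f_e''(u')\le4f_e''(u)\qquad\text{for } u/2\le u'\le2u. \tag{2}
$$

### C. The primal-dual algorithm

The algorithm has a precision parameter $\lambda$. It assumes that $G$ is bipartite and that units are chosen so that

$$
0<\lambda\le\frac1{8N},\qquad \sum_{e\ni v}c_e\le1\le d_v\le\frac1\lambda\quad(v\in V). \tag{3}
$$

It minimizes $F$ on $\Omega=[\lambda,1]^V$. On this box $T_e(u_e)\le c_e/\lambda$, and therefore

$$
|\partial_vF|\le\lambda^{-1},\qquad 0\le\partial_v^2F\le\lambda^{-2}. \tag{4}
$$

Put $K=\lceil8\log_2(1/\lambda)\rceil\ge24$ and $R=2^K\ge\lambda^{-8}$.

At a point $y\in\Omega$ we form $2K$ quadratic models, one for each *direction* $\tau\in\{\sigma,-\sigma\}$ and *scale* $\theta\in\{2^{-1},\dots,2^{-K}\}$. Fix such a pair. A vertex is *free* if $y_v+\tau_v\theta\in[\lambda,1]$. An operation is *fast* if $u_e\ge\theta$, and *slow* otherwise. Put

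$$
q_e(s)=\begin{cases} f_e'(u_e)\,s+\tfrac18f_e''(u_e)\,s^2 & \text{if $e$ is fast},\\[2pt] f_e'(u_e+\theta/2)\,s & \text{if $e$ is slow}.\end{cases}
$$

A vector $z\in[0,1]^V$ is *admissible* if it vanishes at all vertices that are not free. It defines the price change $h_v=\theta\tau_vz_v$. For any price change $h$ we write $h_e=h_i+h_j$. The model is

$$
Q_{\tau,\theta}(z)=-\sum_v d_vh_v-\sum_e q_e(h_e),
$$

and $Q^*_{\tau,\theta}$ denotes its maximum over admissible $z$.

The endpoints of an edge have opposite signs in $\tau$, so $h_e=\pm\theta(z_i-z_j)$. As a function of the free coordinates, the model thus has the form

$$
Q(z)=g^{\mathsf T}z-\tfrac12z^{\mathsf T}Lz, \tag{5}
$$

where $L$ is symmetric with nonpositive off-diagonal entries and nonnegative row sums. By (3) and (4), the dimension and all $|g_v|$ and $L_{vv}$ are at most $R$.

The algorithm starts anywhere in $\Omega$ and performs $512K^3$ rounds. One round consists of two steps.

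1. For all $2K$ models in parallel, compute an admissible $z$ by Lemma 6 below.
2. Select the model with the largest value $Q_{\tau,\theta}(z)$. If that value is positive, replace $y$ by $y+h/16$.

## III. MAIN RESULTS

We count work and depth on a parallel random access machine where arithmetic on real numbers, including powers, has unit cost. By a *linear system* we mean a symmetric, strictly diagonally dominant system with $O(N)$ nonzero entries. Approximate solutions suffice, as specified in Lemma 5. Throughout, $0<\varepsilon<1$.

**Theorem 1:** *Consider an open shop with $N$ operations of arbitrary positive works, a common deadline and exponents $1<\alpha_i\le\alpha$. Put $\Lambda=\log_2(2\alpha N/\varepsilon)$. Finding feasible speeds with energy at most $1+\varepsilon$ times the optimum reduces deterministically to $O(\Lambda^6)$ linear systems, in $O(\Lambda^5)$ successive batches. With probability at least $1-1/(8N)$, such speeds are found in $N\Lambda^{O(1)}$ work and $\Lambda^{O(1)}$ depth. All implied constants are absolute.*

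A nearly optimal energy says little about operations that contribute little to it. The next theorem controls all of them.

**Theorem 2:** *Consider the $\alpha$-fair problem on any multigraph as in (1), with $\alpha\ge1$. Let $W\ge2$ bound all ratios $w_e/w_{e'}$ and $d_v/d_{v'}$. A vector $t$ with*

$$
(1-\varepsilon)t_e^*\le t_e\le t_e^*\qquad\text{for every } e
$$

*can be computed within the bounds of Theorem 1, now with $\Lambda=\alpha\log_2(NW)+\log_2(1/\varepsilon)$.*

A comparator gate maps two bits to their conjunction and disjunction. In a comparator circuit each bit enters at most one gate. The class CC consists of the problems that reduce to evaluating such circuits [8], [19]. Stable marriage is complete for this class, and no algorithm with polynomial work and polylogarithmic depth is known for it.

**Theorem 3:** *The following tasks are CC-hard under logarithmic space reductions.*

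*(a) For any fixed common exponent $\alpha>1$: approximating the optimal open-shop speeds within a factor $3/2$, when the works are integers given in binary.*

*(b) Approximating the optimal open-shop speeds with relative error $\varepsilon$, when the works, the deadline, the common exponent and $1/\varepsilon$ are integers given in unary.*

*(c) Approximating the max-min fair rates of unweighted flows in a switch with equal port capacities, with relative error $\varepsilon$, where $1/\varepsilon$ is given in unary.*

Section III-A compares the models with $F$, and Section III-B maximizes them approximately. Section III-C establishes the rate of convergence. The theorems are proved in Sections III-D and III-E.

### A. Linearization of the problem

A Taylor expansion is reliable only while each $u_e$ changes by a bounded factor, whereas a small price may have to grow by a very large factor. The next lemma overcomes this. It shows that the $2K$ models together account for half of the distance to the optimal value, up to a negligible error.

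Let $y^\circ$ minimize $F$ on $\Omega$, and put $\Gamma(y)=F(y)-F(y^\circ)$.

**Lemma 4:** *Let $y\in\Omega$.*

*(i) For each model and each admissible $z$, we have $y+h/16\in\Omega$ and*
$$F(y+h/16)\le F(y)-\tfrac1{16}Q_{\tau,\theta}(z).$$

*(ii) $\displaystyle\sum_{\tau,\theta}Q^*_{\tau,\theta}\ge\tfrac12\Gamma(y)-\lambda^6$.*

**Proof.** We always have $|h_e|\le\theta$. If $e$ is slow, its endpoint with $\tau_v=-1$ has $y_v\le u_e<\theta$ and is not free. Hence

$$
0\le h_e\le\theta\qquad\text{for slow } e. \tag{6}
$$

(i) The definition of free vertices gives $y+h/16\in\Omega$. For fast $e$ we have $|h_e|\le u_e$, so (2) gives

$$
f_e(u_e+h_e/16)-f_e(u_e)\le f_e'(u_e)\frac{h_e}{16}+2f_e''(u_e)\frac{h_e^2}{256}=\frac{q_e(h_e)}{16}.
$$

For slow $e$, the upper bound $q_e(h_e)/16$ follows from (6), since $f_e'$ is increasing. Summing over the edges proves (i).

(ii) Put $\delta=(y^\circ-y)/2$. Then $|\delta_v|\le1$ and $\delta_v\ge-y_v/2$, and convexity gives

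$$
F(y+\delta)\le F(y)-\tfrac12\Gamma(y). \tag{7}
$$

We cut $\delta$ into pieces. Let $h^0$ be $\delta$ with each coordinate truncated to $[-1/R,1/R]$. For each model put

$$
z_v^{\tau,\theta}=\min\{1,\ (\tau_v\delta_v/\theta-1)_+\},\qquad h_v^{\tau,\theta}=\theta\tau_vz_v^{\tau,\theta}.
$$

If $z_v^{\tau,\theta}>0$, then $y_v+\tau_v\theta$ lies between $y_v$ and $y_v^\circ$. So $z^{\tau,\theta}$ is admissible. The pieces have two further properties.

- They sum to $\delta$. Moreover, $h^0$ and the pieces of scale less than $\theta$ sum to $\delta$ truncated to $[-\theta,\theta]$.
- Each piece has the form $h_v=\sigma_v\psi(\sigma_v\delta_v)$ for a nondecreasing function $\psi$. For an edge with machine $i$ and job $j$, this gives $h_e=\psi(\delta_i)-\psi(-\delta_j)$. Thus $h_e$ is zero or has the sign of $\delta_e=\delta_i+\delta_j$.

Now add the pieces to $y$ one at a time, first $h^0$ and then the others in order of increasing scale. By (4), adding $h^0$ lowers $F$ by at most $|V|/(\lambda R)\le\lambda^6$.

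Consider the addition of $h=h^{\tau,\theta}$, and let $b_e$ be the change in the price of $e$ caused by the earlier pieces. We claim that

$$
f_e(u_e+b_e+h_e)-f_e(u_e+b_e)\ge q_e(h_e). \tag{8}
$$

Suppose that $e$ is fast. Since $b_eh_e\ge0$, convexity bounds the left side from below by $f_e(u_e+h_e)-f_e(u_e)$. We have $h_e\le\theta\le u_e$ and $h_e\ge\min\{0,\delta_e\}\ge-u_e/2$. So (8) follows from (2).

Suppose that $e$ is slow. By (6) we may assume $h_e>0$. The endpoint with $\tau_v=1$ then has $\delta_v>\theta$, while the other endpoint $v'$ has $\delta_{v'}\ge-u_e/2>-\theta/2$. By the first property, $h^0$ and the pieces of smaller scale have together raised the price of $e$ by at least $\theta/2$. By the second, no piece has lowered it. Hence $b_e\ge\theta/2$, and (8) follows because $f_e'$ is increasing.

By (8), adding $h^{\tau,\theta}$ lowers $F$ by at most $Q_{\tau,\theta}(z^{\tau,\theta})\le Q^*_{\tau,\theta}$. Comparing the total decrease with (7) proves (ii). ∎

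### B. Solution of the linearized problems

We use the discrete maximum principle. If $B$ has nonpositive off-diagonal entries and positive row sums, then

$$
\big[\text{for every } v:\ a_v\ge0\ \text{ or }\ (Ba)_v\ge0\big]\ \Longrightarrow\ a\ge0. \tag{9}
$$

Indeed, at a negative minimum of $a$ we would have $(Ba)_v\le a_v\sum_{v'}B_{vv'}<0$.

Let $Q$ be as in (5). Let $D$ be diagonal with entries in $[R^{-2},R]$, and put $M=L+D$. Denote by $z(D)$ the maximizer of $Q(z)-\frac12z^{\mathsf T}Dz$ over $z\ge0$. It satisfies $Mz\ge g$, with equality wherever $z_v>0$. Applying (9) to $x-z(D)$ gives

$$
x\ge0,\quad Mx\ge g\quad\Longrightarrow\quad x\ge z(D). \tag{10}
$$

In particular, no coordinate of $z(D)$ increases when $D$ is increased.

**Lemma 5:** *A vector $x$ with $z(D)\le x\le z(D)+R^{-6}\mathbf 1$ can be computed from $O(K)$ linear systems. Their entries and right sides are at most $R^{O(1)}$ in absolute value, their off-diagonal entries are nonpositive, and their row sums are at least $R^{-2}$. It suffices to solve them with error $R^{-O(1)}$ in each coordinate.*

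**Proof.** Write $z=z(D)$. We maintain a vector $x$ and a number $\Delta$ such that

$$
x\ge0,\qquad r:=Mx-g\ge0,\qquad \xi:=x-z\le\Delta\mathbf 1 .
$$

By (10), also $\xi\ge0$. Initially $\Delta=R^3$ and $x=\Delta\mathbf 1$.

In one step, put $P=\{v:x_v>\Delta/2\}$ and $B=M+\operatorname{diag}(r)/\Delta$. Define $p$ by

$$
(Bp)_v=r_v\quad(v\in P),\qquad p_v=0\quad(v\notin P).
$$

This is one linear system on $P$. Since $B(\Delta\mathbf 1)\ge r$, two applications of (9) give $0\le p\le\Delta\mathbf 1$. Hence $x-p/2\ge0$. Also $Mp\le r$: on $P$ we have $Mp\le Bp=r$, and outside $P$ we have $Mp\le0$.

Next, $M\xi\le r$ and $\xi\le\Delta\mathbf 1$ imply $B\xi\le2r$. Outside $P$ we have $\xi_v\le x_v\le\Delta/2$. Thus (9) applies to $2p+\frac\Delta2\mathbf 1-\xi$ and gives $p\ge\frac12\xi-\frac\Delta4\mathbf 1$. Consequently

$$
\xi-\tfrac12p\le\tfrac34\xi+\tfrac{\Delta}{8}\mathbf 1\le\tfrac78\Delta\mathbf 1 .
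$$

Let $\tilde p$ satisfy $\|\tilde p-p\|_\infty\le\Delta/(24R^3)$, and set

$$
x'=x-\tfrac12\tilde p+\tfrac{\Delta}{16}\mathbf 1,\qquad \Delta'=\tfrac{31}{32}\Delta .
$$

Then $x'\ge0$ and $x'-z\le\Delta'\mathbf 1$. The absolute row sums of $M$ are at most $3R$, so the error in $\tilde p$ changes each coordinate of $Mx'$ by at most $\Delta/(16R^2)$. The added constant raises each coordinate by at least that amount. Hence $Mx'-g\ge r-\frac12Mp\ge0$, and the invariant is preserved.

We stop when $\Delta\le R^{-6}$, which takes $O(K)$ steps. Throughout, $0\le x\le2R^3\mathbf 1$, which gives the stated bounds on the systems. ∎

The upper bounds $z_v\le1$ are enforced by the choice of $D$.

**Lemma 6:** *Let $Q^*$ be the maximum of (5) on the unit cube. With $3K+1$ applications of Lemma 5, one finds $z$ in the cube such that*

$$
Q^*\le4K\,Q(z)+1/R .
$$

**Proof.** Start with $D=R^{-2}I$ and declare all vertices active. For $k=0,\dots,3K$, compute by Lemma 5 an approximation $x^k$ of $z^k=z(D)$. If $k<3K$, permanently deactivate every vertex with $x_v^k\le1$, and double $D_{vv}$ at the vertices that remain active. Return the best of the vectors $\min\{x^k,\mathbf 1\}$.

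Put $\varphi^k=\min\{z^k,\mathbf 1\}$, and omit the index $k$ for a moment. Wherever $\varphi_v>0$ we have $g_v=((L+D)z)_v$. Therefore

$$
Q(\varphi)=\tfrac12\varphi^{\mathsf T}L\varphi+\varphi^{\mathsf T}L(z-\varphi)+\varphi^{\mathsf T}Dz .
$$

For any vectors $a,b$,

$$
a^{\mathsf T}Lb=\sum_{\{v,v'\}}(-L_{vv'})(a_v-a_{v'})(b_v-b_{v'})+\sum_v(L\mathbf 1)_v\,a_vb_v .
$$

Both $\varphi_v$ and $z_v-\varphi_v$ are nonnegative nondecreasing functions of $z_v$. The first two terms in $Q(\varphi)$ are therefore nonnegative, and

$$
Q(\varphi)\ge\sum_vD_{vv}\varphi_vz_v\ge0 .
$$

A vertex whose entry is doubled has $z_v>1-R^{-6}$, so $\varphi_vz_v\ge\frac12$. Step $k$ thus increases the trace of $D$ by at most $2Q(\varphi^k)$. The final matrix satisfies

$$
\operatorname{tr}D\le\frac1R+2\sum_{k<3K}Q(\varphi^k). \tag{11}
$$

We claim that $z=z^{3K}$ lies in the cube. At inactive vertices $z_v\le1$, because $z(D)$ never increases. If the maximum of $z$ exceeded $1$, it would be attained at an active vertex. There $D_{vv}=R$ and $(Lz)_v\ge0$. This gives $Rz_v\le g_v\le R$, a contradiction.

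Hence $\varphi^{3K}=z^{3K}$. Comparing it with a maximizer of $Q$ on the cube, in the problem that defines $z(D)$, gives $Q(\varphi^{3K})\ge Q^*-\frac12\operatorname{tr}D$. By (11),

$$
Q^*\le\sum_{k=0}^{3K}Q(\varphi^k)+\frac1{2R}\le4K\max_kQ(\varphi^k)+\frac1{2R}.
$$

On the cube, the partial derivatives of $Q$ are at most $2R$ in absolute value. Replacing $\varphi^k$ by $\min\{x^k,\mathbf 1\}$ therefore changes $Q$ by at most $2R^{-4}$. Since $8KR^{-4}\le1/(2R)$, the lemma follows. ∎

### C. Error analysis

We use the solver of Peng and Spielman [21, Theorem 1.2]. Let $B$ be symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries, $s$ nonzero entries and condition number at most $\kappa$. With probability at least $1/2$, their algorithm solves a system in $B$ with relative error $\eta$ in the norm $\|x\|_B=(x^{\mathsf T}Bx)^{1/2}$. It uses $s\operatorname{polylog}(s\kappa/\eta)$ work and $\operatorname{polylog}(s\kappa/\eta)$ depth.

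**Theorem 7:** *For bipartite $G$ satisfying (3), the algorithm returns $y\in\Omega$ such that*

$$
\ell_v(t(y))\le d_v+\lambda\ \text{ for all } v,\qquad \ell_v(t(y))\ge d_v-\lambda\ \text{ if } y_v\ge2\lambda. \tag{12}
$$

*It solves $O(K^6)$ linear systems in $O(K^5)$ batches. It can be implemented in $NK^{O(1)}$ work and $K^{O(1)}$ depth, with failure probability at most $\lambda$.*

**Proof.** Let $Q_{\max}$ be the value selected in a round that starts with gap $\Gamma$. By Lemmas 4(ii) and 6,

$$
\tfrac12\Gamma-\lambda^6\le8K^2Q_{\max}+2K/R .
$$

Since $K\ge24$, we have $2K/R\le R^{-3/4}\le\lambda^6$. If $\Gamma>\lambda^4/2$, it follows that $Q_{\max}\ge\Gamma/(32K^2)$. By Lemma 4(i), the new gap $\Gamma'$ then satisfies

$$
\frac{\Gamma'}{\Gamma}\le1-\frac1{512K^2}. \tag{13}
$$

No round increases the gap, and by (4) the initial gap is at most $\lambda^{-2}$. As $e^{-K}\lambda^{-2}\le\lambda^4/2$, the final gap is at most $\lambda^4/2$.

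Suppose that a final load exceeds $d_v+\lambda$. Raise $y_v$ continuously by $\lambda^3$. By (4), after an increase by $s$ the load still exceeds $d_v+\lambda-s\lambda^{-2}\ge d_v$. The price cannot reach $1$, where (3) makes the load at most $1$. So we stay in $\Omega$, and $F$ decreases by more than

$$
\int_0^{\lambda^3}(\lambda-s\lambda^{-2})\,ds=\lambda^4/2,
$$

which is impossible. If $y_v\ge2\lambda$ and the load is below $d_v-\lambda$, lowering $y_v$ by $\lambda^3$ gives the same contradiction. This proves (12).

There are $O(K^3)$ rounds. Each treats $2K$ models in parallel, with $O(K^2)$ successive systems per model. All other steps take $O(N)$ work and $O(K)$ depth per system.

By Lemma 5, each system has condition number $R^{O(1)}$, and a relative error $R^{-O(1)}$ suffices. A proposed solution can be checked by its residual, since (9) and the bound on the row sums give $\|B^{-1}\|_{\infty\to\infty}\le R^2$. For each system we run $O(K)$ independent copies of the solver and keep the answer with the smallest residual. A union bound gives the failure probability. ∎

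To control individual operations we use a two-sided form of the total non-feasibility of [17]:

$$
\mathcal E(y)=\sum_{y_v>0}|\ell_v(t(y))-d_v|+\sum_{y_v=0}\big(\ell_v(t(y))-d_v\big)_+ .
$$

The following estimate is a sensitivity bound of the kind known for convex cost flows [12].

**Lemma 8:** *For every instance of (1), $\|t(y)-t^*\|_\infty\le2\mathcal E(y)$.*

**Proof.** Passing to the double cover doubles $\mathcal E$. It therefore suffices to prove the bound without the factor $2$ for bipartite $G$.

The vector $y$ is an equilibrium for capacities $d'$ with $\|d'-d\|_1=\mathcal E(y)$. So consider any two equilibria $y^1,y^2$, with capacities $d^1,d^2$ and times $t^1,t^2$. We show that $\|t^1-t^2\|_\infty\le\|d^1-d^2\|_1$.

Put $x_v=\sigma_v(y_v^2-y_v^1)$. For an edge with machine $i$ and job $j$, the difference $t_e^1-t_e^2$ has the sign of $x_i-x_j$. Fix an edge where it is nonzero, and choose $a\ne0$ strictly between $x_i$ and $x_j$. After exchanging the two equilibria if necessary, $a>0$.

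Let $S=\{v:x_v>a\}$. A machine in $S$ has $y_v^2>0$ and is tight in the second equilibrium. A job in $S$ has $y_v^1>0$ and is tight in the first. Hence

$$
\sum_{v\in S}\sigma_v\big(\ell_v(t^1)-\ell_v(t^2)\big)\le\|d^1-d^2\|_1 .
$$

On the left, edges inside $S$ cancel, and each edge leaving $S$ contributes $|t_e^1-t_e^2|$. The fixed edge leaves $S$. ∎

### D. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Choose the unit of time so that $d=1$. Each cost is then a positive multiple of $t^{1-\alpha_e}$, so that

$$
C_e(T_e(u))=\frac{u\,T_e(u)}{\alpha_e-1}.
$$

Define $\rho$ by $\max_v\sum_{e\ni v}T_e(\rho)=1$. With $\rho_0=\max_ec_e^{\alpha_e}$, we have $\rho_0\le\rho\le N^\alpha\rho_0$. Bisection on the logarithm finds a number in $[\rho,2\rho]$ in $O(\Lambda)$ steps. Take this number as the unit of energy. In the new units, $\frac12\le\rho\le1$ and $\sum_{e\ni v}c_e\le1$ for all $v$.

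Let $v$ attain the maximum that defines $\rho$. The times $T_e(\rho)$, $e\ni v$, minimize $\sum_{e\ni v}C_e$ subject to the constraint at $v$ alone. Therefore

$$
C(t^*)\ge\sum_{e\ni v}\frac{\rho\,T_e(\rho)}{\alpha_e-1}\ge\frac1{2\alpha}. \tag{14}
$$

Apply Theorem 7 with $\lambda=\varepsilon/(20\alpha N)$, so that $K=O(\Lambda)$, and put $t=t(y)$. Since $C_e'(t_e)=-u_e$, convexity and (12) give

$$
C(t)-C(t^*)\le\sum_eu_e(t_e^*-t_e)\le\sum_vy_v\big(1-\ell_v(t)\big)\le2\lambda|V|\le4N\lambda .
$$

The times $t/(1+\lambda)$ are feasible. By (14), their energy is at most

$$
(1+\lambda)^\alpha(1+8\alpha N\lambda)\,C(t^*)\le e^{\varepsilon/2}C(t^*)\le(1+\varepsilon)C(t^*).\qquad ∎
$$

**Proof of Theorem 2.** By passing to the double cover we may assume that $G$ is bipartite. Multiplying all $c_e$ by a constant does not change $t^*$, and multiplying all $d_v$ by a constant multiplies $t^*$ by it. So we may assume

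$$
\frac1{NW}\le c_e\le\frac1N,\qquad 1\le d_v\le W .
$$

An equilibrium price is at most $1$, since a larger price leaves its vertex slack. Thus $t_e^*\ge c_e/2\ge1/(2NW)$.

Put $\mu=(2NW^2)^{-\alpha}$ and apply Theorem 7 with $\lambda=\varepsilon\mu/(500N^2W^2)$. Again $K=O(\Lambda)$. By (12) all loads are at most $2W$, so $u_e=(c_e/t_e(y))^\alpha\ge\mu$.

Obtain $y'$ from $y$ by setting every price below $2\lambda$ to zero. Each $u_e$ falls by at most $4\lambda$, and hence

$$
t(y)\le t(y')\le(1+8\lambda/\mu)\,t(y).
$$

Each load rises by at most $16W\lambda/\mu$. Together with (12), this gives $\mathcal E(y')\le34NW\lambda/\mu$. By Lemma 8,

$$
\frac{|t_e(y')-t_e^*|}{t_e^*}\le\frac{136N^2W^2\lambda}{\mu}\le\frac\varepsilon3 .
$$

We return $t(y')/(1+\varepsilon/3)$. ∎

### E. Proof of Theorem 3

The exponent is common, so we may take $c_e=w_e$. In each reduction we exhibit prices with small $\mathcal E$ and apply Lemma 8. These prices are used only in the analysis.

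**Proof of (a).** Scan the edges $e_1,\dots,e_N$ of a bipartite graph in order, and select each edge that meets no edge selected earlier. Deciding whether a given edge belongs to this greedy matching is CC-complete [8], [19].

Let $H$ be the least power of two with $H\ge40N$. Give $e_k$ the work $H^{N-k}$, and let $d=1$. Give both ends of a selected edge $e$ the price $w_e^\alpha/2$, and all other vertices the price $0$.

Selected edges then have time $1$. Every other edge meets an earlier selected edge, so its time is at most $2/H$. Hence $\mathcal E\le4N/H\le1/10$. By Lemma 8, $t_e^*\ge4/5$ on selected edges and $t_e^*\le1/4$ on the others. An approximation within a factor $3/2$ distinguishes the two cases. ∎

**Proof of (b).** Take a comparator circuit with gates $1,\dots,q$ in topological order, whose designated output comes from a gate. Discard unused input bits, so that at most $2q$ remain. Put $H=40q$ and $d=200q^2$.

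We first build a graph with individual capacities. Each vertex receives a *level* $b_v\in[1,\infty]$, and an edge $e=ij$ has the *nominal time*

$$
\bar t_e=w_e\min\{b_i,b_j\}.
$$

Each bit $x$ of the circuit is represented by an edge of work $1$ and nominal time $k-x$, where the constant $k$ depends only on the wiring. The edge of an input bit $x$ starts at a new vertex whose capacity and level are $2-x$, so its constant is $2$. The edge of a bit that enters no gate ends at a new leaf of capacity $d$ and level $\infty$.

Consider gate number $\gamma$ and put $a=4\gamma$. Let its input bits be $x,x'$, with constants $k,k'$. Create vertices $v,v^\vee,v^\wedge$ with the respective capacities

$$
k+k'+(H+1)a-1,\qquad (H+1)a,\qquad 2a+2 .
$$

The two input edges end at $v$. Add an edge $vv^\vee$ of work $H$ and an edge $vv^\wedge$ of work $1$. The edge of $x\vee x'$ starts at $v^\vee$, and that of $x\wedge x'$ starts at $v^\wedge$. The levels and the resulting nominal times are as follows.

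| $x+x'$ | $b_v$ | $b_{v^\vee}$ | $b_{v^\wedge}$ | $\bar t_{vv^\vee}$ | $\bar t_{vv^\wedge}$ |
|---|---|---|---|---|---|
| $0$ | $a-1/H$ | $a+1$ | $a+2$ | $Ha-1$ | $a-1/H$ |
| $1$ | $a$ | $a$ | $a+2$ | $Ha$ | $a$ |
| $2$ | $a+1$ | $a$ | $a+1$ | $Ha$ | $a+1$ |

All levels in later gates are higher. The two output edges therefore have nominal times $a+1-(x\vee x')$ and $a+2-(x\wedge x')$, as required. The nominal loads of the three vertices equal their capacities, except that in the first row $v$ and $v^\wedge$ each fall short by $1/H$.

Next we make the capacities equal. Every input or gate vertex $v$ has capacity $d_v<d$. Attach to it a path with two new vertices, of levels $1$ and $\infty$ in that order, and with edges of works $d-d_v$ and $d_v$ in that order. The nominal times of these edges equal their works. Now give all vertices the capacity $d$.

There are at most $10q$ vertices of finite level. Their nominal loads equal $d$, apart from a total shortfall of at most $2q/H=1/20$. The other nominal loads are at most $d$.

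Let $\alpha\ge200qd$ and put $y_v=b_v^{-\alpha}$. Then

$$
(1-1/\alpha)\,\bar t_e\le2^{-1/\alpha}\,\bar t_e\le t_e(y)\le\bar t_e ,
$$

so $\mathcal E(y)\le\frac1{20}+10qd/\alpha\le\frac1{10}$. Lemma 8 gives

$$
|t_e^*-\bar t_e|\le\frac15+\frac d\alpha\le\frac14\qquad\text{for all } e\text{ and all }\alpha\ge200qd. \tag{15}
$$

The double cover of this graph is an open shop with $m=n$ and the same optimal times. With $\alpha=200qd$ and $\varepsilon=1/(10d)$, the approximate speed of the output edge determines the output bit. All numbers are polynomial in $q$. The works are computed from the wiring and the input bits, without evaluating any gate. ∎

**Proof of (c).** In the bipartite instance of (b), replace each edge $e$ by $w_e$ parallel flows of unit weight. There are polynomially many flows. By symmetry, each has the $\alpha$-fair rate $t_e^*/w_e$, because $w_e(t/w_e)^{1-\alpha}=w_e^\alpha t^{1-\alpha}$.

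As $\alpha\to\infty$, the $\alpha$-fair rates converge to the max-min fair rates [20] (see also [14]). The output edge is a single flow, and (15) passes to the limit. Its max-min fair rate, known with relative error $1/(10d)$, thus determines the output bit. ∎

## IV. CONCLUSIONS

Linearization controls the open-shop energy problem from any starting point in the price box, provided that it is done once for each scale of prices. At a given scale the fast operations give a Laplacian quadratic, and the slow ones need only a linear term. The contraction factor (13) depends only on $\log(\alpha N/\varepsilon)$ when energy is minimized. No slack job or machine is needed, so the case $m=n$ has no special role.

Theorems 2 and 3 describe how far this extends to individual speeds and rates. For every fixed $\alpha\ge1$, the unweighted $\alpha$-fair rates of a switch with equal capacities can be computed to inverse polynomial accuracy in polylogarithmic depth. For their limit, the max-min fair rates, the same task is CC-hard.

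The results concern a new algorithm and give no bound for the alternating algorithm of [2]. We have not optimized the logarithmic factors, and we do not know whether the work can be reduced to $O(N\log\frac1\varepsilon)$.
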